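\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Icen}{I_{\mathrm{cen}}}

\begin{document}
\title{The Cram\'er--Rao Bound of a Fusion Network:\\ Exact Limits for Separable Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable self-calibration methods for fusion networks replace the centralised likelihood with potentials that each involve two neighbouring sensors, and combine them by message passing. In this article, we determine the largest Fisher information that any such method can achieve. For a general class of multi-sensor state space models, including multi-object models with unknown data association, it is the covariance of an orthogonal projection of the score. The bound allows arbitrary processing of overlapping groups of sensors and arbitrary interaction. Over $t$ time steps it holds for $o(\sqrt t)$ message bits in every network, and for $o(t)$ bits on triangle-free graphs such as grids. A separable statistic attains it with $O(\log t)$ bits. We draw three consequences. In a regular scalar offset model with at least four sensors, pairwise processing is fully efficient if and only if the model is Gaussian. For identical sensors satisfying a completeness condition, an expander graph whose degree does not depend on the network size is efficient to any prescribed tolerance. For orientation calibration in linear Gaussian models, we find the bound in closed form and show that the error of every method in the class grows with the effective resistance of the network.
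\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors} in a fusion network must agree on a coordinate frame before their detections can be combined. When no external reference is available, their positions and orientations have to be learnt from the objects that they observe. This is a parameter estimation problem in a multi-sensor state space model, and its likelihood couples all sensors at all times.

Distributed maximum likelihood \cite{Kantas} and likelihood consensus \cite{Hlinka} handle this coupling by propagating messages through the network at every time step. \"Uney, Mulgrew and Clark \cite{Uney16,Uney18} developed a lighter architecture. Neighbours exchange the outputs of their local filters and build a potential for each link. Belief propagation then combines the potentials, using messages that concern only the parameters. The quad-term potential of \cite{Uney18} comes with a bound on its Kullback--Leibler divergence from the two-sensor likelihood. That bound leaves open how the resulting estimates compare with centralised ones, whether other potentials would do better, and how the answers depend on the graph.

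The theory of composite likelihoods evaluates a given surrogate, and selects good ones by projecting the score onto a class of estimating functions \cite{Varin,Lindsay,Liu}. It does not show that other algorithms cannot do better. Limits of that kind belong to multiterminal estimation. The closest result is Amari's description of the zero-rate Fisher information for two terminals with disjoint, memoryless, finite-alphabet data and one-way messages \cite{Amari,HanAmari}. For two interacting terminals, the cost of estimating a correlation was found in \cite{Hadar}. A fusion network differs from both settings. Adjacent links share the data of a sensor, and the data come from a hidden Markov process.

In this work, we find the exact information limit with overlapping data, interaction and hidden dynamics all present. The limit depends only on the model and on which groups of sensors are processed together. We then use it to decide when pairwise processing is fully efficient, to show that sparse graphs can be nearly efficient, and to solve the orientation problem in linear Gaussian state space (LGSS) models.

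The last of these results involves effective resistance, which is well known to govern estimation from independent measurements on the edges of a graph \cite{Barooah,Boumal}. Its role here is different. All sensors observe the same objects, so the data do not depend on the graph and the centralised error does not grow with distance. The growth is caused by the architecture alone.

The converse uses two tools from communication complexity: the cylinder intersection inequality of Babai, Nisan and Szegedy \cite{BNS}, and a theorem of Girish, Sinha, Tal and Wu \cite{GSTW} that strengthens the gap-Hamming bound of \cite{CR}. The space of fluctuations and the cut-off argument in the achievability proof are modelled on Varadhan's non-gradient method (see \cite[Ch.~7]{KL}). The Gaussian characterisation uses characteristic functions in the manner of \cite{KLR}.

The article is structured as follows. Section~\ref{sec:problem} gives the model and the problem. Section~\ref{sec:limit} presents the information limit, and Section~\ref{sec:pairwise} examines the efficiency of pairwise processing. Orientation calibration is treated in Section~\ref{sec:example}, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

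\section{Problem Definition}\label{sec:problem}
\subsection{Probabilistic model}
Let $\cV=\{1,\dots,N\}$ be the set of sensors. The state $X=(X_k)_{k\in\mathbb Z}$ is a stationary Markov chain with marginal law $\mu$. Given $X$, the measurements $Z^i_k$ are independent, with densities $g_i(z\mid X_k;\theta)$. All spaces are standard Borel. We write $Z^A$ for the measurements of the sensors in $A\subseteq\cV$, and $Z$ for all of them. Expectations and $L^2$ norms $\|\cdot\|$ are taken at a fixed true value $\theta\in\mathbb R^p$. We assume the following.
\begin{itemize}
\item[A1)] The densities $g_i$ are positive.
\item[A2)] The pair $(X_0,X_1)$ has a density $a$ with respect to $\mu\otimes\mu$. There are sets $K$, with $\mu(K)$ arbitrarily close to one, such that $\inf_{K\times K}a>0$.
\item[A3)] The maximal correlation between $X_0$ and $X_k$ decays geometrically in $k$.
\item[A4)] The law of $(X_{0:t},Z_{1:t})$ is differentiable in quadratic mean at $\theta$. Its score is $s_0(X_0)+\sum_{k=1}^t s(X_{k-1},X_k,Z_k)$, where $s_0$ and $s$ are centred and square integrable.
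\end{itemize}

The state may describe several objects, and $Z^i_k$ may be an unordered scan. For example, take $M$ independent objects with stable linear dynamics and nonsingular Gaussian process noise. Let each sensor report their positions in Gaussian noise, in its own unknown frame and without labels. This is the stationary version of the model in \cite{Uney18}, and it satisfies A1--A4.

\subsection{Statement of the problem}
An \emph{access structure} is a family $\cA$ of subsets of $\cV$ whose union is $\cV$. For each $A\in\cA$, a processor holds the entire record $Z^A_{1:t}$. A graph $\cG$ is identified with the access structure formed by its edges and vertices. Larger sets describe, for example, nodes that collect data from several hops away.

In a \emph{$B$-bit protocol}, the processors write at most $B$ bits on a common board. The earlier bits and a shared random seed determine who writes next. Each bit is an arbitrary measurable function of the writer's data, the earlier bits and the seed. The transcript $\Pi$ consists of the bits and the seed. Its score is the conditional expectation, given $\Pi$, of the score in A4 \cite{LeCam}. The covariance of that score is the Fisher information $J(\Pi)$, which gives the Cram\'er--Rao bound for all estimates computed from the messages.

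This class contains the algorithms of \cite{Uney16,Uney18}. An edge processor can run both local filters, solve any association problem and evaluate any potential at no charge. A fixed number of belief propagation iterations, with a fixed number of particles sent to $O(\log t)$ digits, then uses $O(\log t)$ bits.

Our problem is to find the largest limit of $J(\Pi)/t$ as $t\to\infty$, when the messages are short compared with the record.

\section{The information limit of a fusion network}\label{sec:limit}
A statistic is called \emph{separable} if it has the form $\sum_{A\in\cA}F_A(Z^A)$ with measurable $F_A$. The logarithm of any product of edge potentials is separable on its graph. A set $U\subseteq\cV$ is \emph{uncovered} if no member of $\cA$ contains it. We call $\cA$ \emph{pair-determined} if every uncovered set contains an uncovered pair. Triangle-free graphs are pair-determined.

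A \emph{local function} is a centred, square-integrable function of $(X,Z)$ that depends on finitely many time steps. Let $f^{(k)}$ denote its shift by $k$ steps, and put
\[
S_tf=\sum_{k=1}^tf^{(k)},\qquad \langle f,f'\rangle_*=\sum_{k\in\mathbb Z}\E\big[f^{(k)}f'\big].
\]
If $f$ depends on $n$ consecutive steps, the Markov property and A3 give
\begin{equation}\label{eq:mix}
\|S_tf\|^2\le Cnt\|f\|^2,\qquad \|f\|_*^2=\lim_{t\to\infty}\frac{\|S_tf\|^2}{t}\le Cn\|f\|^2 .
\end{equation}
Let $\mathbb H$ be the Hilbert space obtained by completing the local functions in the seminorm $\|\cdot\|_*$. We define two spaces of local functions,
\[
\cN=\{f:\E[f\mid Z]=0\},\qquad \cD=\{f:\E[f\mid X,Z^A]=0\text{ for all }A\in\cA\}.
\]
The \emph{network information} $I_\cA$ is the Gram matrix of the projections of the components of $s$ onto $(\cN+\cD)^\perp\subseteq\mathbb H$. Equivalently,
\begin{equation}\label{eq:def}
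h^TI_\cA h=\inf_{f\in\cN+\cD}\|h^Ts-f\|_*^2,\qquad h\in\mathbb R^p .
\end{equation}

\begin{theorem}\label{thm:main}
Assume A1--A4, and fix an access structure $\cA$.
\begin{itemize}
\item[(a)] Every sequence of protocols with $B=o(\sqrt t)$ satisfies
\[
J(\Pi)\preceq tI_\cA+o(t).
\]
If $\cA$ is pair-determined, the same holds whenever $B=o(t)$.
\item[(b)] There are protocols with $J(\Pi)=tI_\cA+o(t)$ in which each processor writes $p\lceil\log_2t\rceil$ bits without reading the board. These protocols evaluate a single $\mathbb R^p$-valued separable statistic.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. When $\cA=\{\cV\}$, we have $\cD=\{0\}$ and the proof of (a) applies to the full data. The corresponding matrix $\Icen$ is therefore the information rate of the centralised likelihood.

On a tree or a grid, the theorem says that all message budgets between $O(\log t)$ and $o(t)$ are equally useful. This range cannot be extended in general, since $O(t)$ bits transmit all the data when the alphabets are finite. The statistic in (b), like the score itself, is allowed to depend on $\theta$.

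Two lemmas underlie the theorem. The first concerns a single block of data.

\begin{lemma}\label{lem:static}
Let $Q$ be a finite measure under which $Z^1,\dots,Z^N$ are conditionally independent given $X$, with positive densities. Define $\cN_Q,\cD_Q\subseteq L^2(Q)$ by the same conditions as $\cN,\cD$. Then $(\cN_Q+\cD_Q)^\perp$ is the set of separable statistics in $L^2(Q)$. Each such statistic is also a sum of square-integrable functions of $(X,Z^A)$, $A\in\cA$.
\end{lemma}

The second shows that short messages do not reveal interactions among sensors that are never processed together. Let $E_i$ integrate out $Z^i$ conditionally on $X$, and let $C_U=\prod_{i\in U}(\Id-E_i)$.

\begin{lemma}\label{lem:hidden}
Let $U$ be uncovered, and let $d$ be a local function with $d=C_Ud$. Then $\|\E[S_td\mid\Pi]\|=o(\sqrt t)$ for all protocols with $B=o(\sqrt t)$. If $|U|=2$, then $B=o(t)$ suffices.
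\end{lemma}

These are proved in Appendices~\ref{app:static} and~\ref{app:hidden}. Without memory, the network information takes a simple form.

\begin{corollary}\label{cor:iid}
Suppose that the states are independent over time, with $s=s(X_0,Z_0)$. Then $I_\cA$ is the covariance of the $L^2$ projection of the one-scan score $\E[s\mid Z_0]$ onto the separable functions of $Z_0$. In particular, $I_\cA=\Icen$ if and only if that score is separable.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:static} to one scan. It splits each component of $s$ into a separable part and a remainder. By \eqref{eq:mix}, the remainder lies in the closure of $\cN+\cD$ in $\mathbb H$. The separable part is orthogonal to $\cN$ because it is a function of $Z$, and to $\cD$ by the last assertion of the lemma.
\end{proof}

For two isolated sensors with finite alphabets, this is the zero-rate formula of \cite{Amari,HanAmari}.

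\section{Efficiency of pairwise processing}\label{sec:pairwise}
\subsection{Full efficiency}
Let us first ask when some pairwise method loses no information. Consider the memoryless offset model
\begin{equation}\label{eq:offset}
Z^i_k=X_k+\theta_i+V^i_k ,
\end{equation}
in which all $X_k$ and $V^i_k$ are independent real variables of finite variance. The state has a positive density $\pi$. The noise of sensor $i$ has a positive $C^2$ density $f_i$, with $(\log f_i)''$ bounded and with a characteristic function that has no zeros. Gaussian, logistic and finite-variance Student noise all qualify, and the sensors need not be alike.

\begin{theorem}\label{thm:gauss}
In the model \eqref{eq:offset} with $N\ge4$, the following are equivalent.
\begin{itemize}
\item[(i)] $I_\cG=\Icen$ for some graph $\cG$.
\item[(ii)] $I_\cG=\Icen$ for every graph $\cG$.
\item[(iii)] The densities $\pi,f_1,\dots,f_N$ are all Gaussian.
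\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Thus one non-Gaussian sensor makes every pairwise protocol with $o(\sqrt t)$ bits inefficient, even on the complete graph. The restriction on $N$ reflects a real phenomenon. With three sensors and a diffuse prior, a non-Gaussian likelihood can be exactly pairwise, as the star--triangle identity
\[
\int\prod_{i=1}^3\operatorname{sech}(z_i-x)\,dx\ \propto\ \prod_{i<j}\operatorname{sech}\frac{z_i-z_j}{2}
\]
shows.

The localisation example of \cite{Uney18} belongs to the favourable Gaussian case, despite its association uncertainty. With labels, the score for the offsets applies the same linear map to every object. It therefore depends only on the scan centroids, which are available without labels, and it is separable on every graph.

\subsection{Near efficiency on sparse graphs}
Although full efficiency is rare, near efficiency requires only $O(N)$ links. Suppose that $\theta=(\theta_1,\dots,\theta_N)$ and that $\theta_i$ enters only the density of sensor $i$. Suppose also that, at the true parameter, the sensors have the same density $g(z\mid Y_k)$ and the same score $s_i=\sigma(Y_k,Z^i_k)$. Here $Y_k$ is a function of $X_k$, such as the unordered set of object positions. For identical sensors with unknown poses, this holds after each sensor's data and parameters are expressed in the common frame.

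Let $I_0=\E[\sigma\sigma^T]$ be positive definite. This is the information per scan when the true states are supplied. We call the sensor \emph{complete} if the only square-integrable $b(Y_0)$ with $\E[b(Y_0)\mid Z^1_0]=0$ is zero. Unordered scans of $M$ objects in Gaussian noise are complete, because Gaussian convolution is injective on finite signed measures.

\begin{theorem}\label{thm:exp}
Assume A1--A4 and the conditions above, with complete sensors. For every $\varepsilon\in(0,1)$ there is $\gamma>0$, independent of $N$, with the following property. If $\cG$ is $D$-regular and its adjacency matrix has norm at most $\gamma D$ on $\mathbf 1^\perp$, then
\[
(1-\varepsilon)\Big(\Id-\frac{\mathbf 1\mathbf 1^T}{N}\Big)\otimes I_0\ \preceq\ I_\cG\ \preceq\ \Icen\ \preceq\ \Id\otimes I_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exp}. It follows that the bound for every difference $\theta_i-\theta_j$ is within a factor $1/(1-\varepsilon)$ of the centralised one. Non-bipartite Ramanujan graphs \cite{LPS} satisfy the hypothesis once $D\ge4/\gamma^2$. A fixed degree therefore serves arbitrarily large networks, including those with nonlinear sensors and unknown associations.

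\section{Example: Orientation calibration in LGSS models}\label{sec:example}
We now compute the bound in a case where the graph matters even though the model is Gaussian. Identify the plane with $\mathbb C$. Let the position $x_k$ be one coordinate of a stable complex linear system driven by nonsingular, circularly symmetric Gaussian noise. A damped constant velocity model is an example. Sensor $i$ has orientation $\theta_i$ and measures
\begin{equation}\label{eq:orient}
z^i_k=e^{\ii\theta_i}x_k+v^i_k ,
\end{equation}
where the $v^i_k$ are independent circular Gaussian variables with $\E|v^i_k|^2=1$. Let $\Phi(\omega)$ be the spectral density of $x$. Integrals of spectra are taken over $[-\pi,\pi]$ against $d\omega/2\pi$, and we put $m_r=\int\Phi^r$.

\begin{theorem}\label{thm:lgss}
Let $\cA$ be any access structure. Let $\Lap$ be the Laplacian of the graph that joins two sensors when some member of $\cA$ contains both. In the model \eqref{eq:orient},
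\begin{equation}\label{eq:resolvent}
I_\cA=2\int\Phi^2\,\Lap\,(\Id+\Phi\Lap)^{-1}.
\end{equation}
Moreover, Theorem~\ref{thm:main}(a) holds for $B=o(t)$, whether or not $\cA$ is pair-determined.
\end{theorem}

The proof is in Appendix~\ref{app:lgss}. It shows that the bound is approached by transmitting sufficiently many lagged cross-correlations from each edge. These messages do not depend on $\theta$.

Suppose that the graph is connected, and let $R_{ij}$ be the effective resistance between $i$ and $j$ when every edge has unit resistance. The asymptotic Cram\'er--Rao bound for $\theta_i-\theta_j$ is $V_{ij}/t$, where $V_{ij}=(e_i-e_j)^TI_\cA^+(e_i-e_j)$ and $+$ denotes the pseudo-inverse.

\begin{corollary}\label{cor:res}
For all $i\ne j$,
\begin{equation}\label{eq:res}
\frac1{m_1}+\frac{R_{ij}}{2m_2}\ \le\ V_{ij}\ \le\ \frac{m_3}{m_2^2}+\frac{R_{ij}}{2m_2}.
\end{equation}
\end{corollary}
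\begin{proof}
An eigenvalue $\ell>0$ of $\Lap$ gives the eigenvalue $\psi=2\int\ell\Phi^2/(1+\ell\Phi)$ of $I_\cA$. The map $(b,c)\mapsto bc/(b+c)$ is concave. Jensen's inequality with $b=\Phi$ and $c=\ell\Phi^2$ gives $2/\psi\ge1/m_1+1/(\ell m_2)$. The Cauchy--Schwarz inequality gives $m_2^2\le(m_2+\ell m_3)\psi/(2\ell)$, that is, $2/\psi\le m_3/m_2^2+1/(\ell m_2)$. Now use $|e_i-e_j|^2=2$ and $R_{ij}=(e_i-e_j)^T\Lap^+(e_i-e_j)$.
\end{proof}

The centralised bound is the case $R_{ij}=2/N$, and it stays bounded as the network grows. Between the ends of a chain, $R_{ij}=N-1$. Between opposite corners of a square grid, $R_{ij}$ is of order $\log N$ \cite{Barooah}. The best efficiency of any pairwise protocol with $o(t)$ bits is therefore of order $1/N$ and $1/\log N$, respectively.

With $M$ independent labelled objects, \eqref{eq:resolvent} is multiplied by $M$. A protocol for unordered scans is also a protocol for labelled scans. Hence the lower bound in \eqref{eq:res}, divided by $M$, remains valid under association uncertainty.

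Let us finally compare the bound with the product of exact two-sensor likelihoods over the edges, which the quad-term construction approximates. Put $w=\Phi/(1+2\Phi)$. In Appendix~\ref{app:lgss} we show that its sandwich (Godambe) variance for $\theta_i-\theta_j$, multiplied by $t$, tends to
\begin{equation}\label{eq:pl}
\frac{\int w^2\Phi}{(\int w\Phi)^2}+R_{ij}\,\frac{\int w^2}{2(\int w\Phi)^2}.
\end{equation}
By Cauchy--Schwarz, the coefficient of $R_{ij}$ exceeds the optimal value $1/(2m_2)$ unless $\Phi$ is constant. For $\Phi=|1-\rho e^{-\ii\omega}|^{-2}$ with $0<\rho<1$, we have $1/6\le w\le1/2$. The ratio of the two coefficients is then at least
\[
\frac{m_2}{9m_1^2}=\frac{1+\rho^2}{9(1-\rho^2)}.
\]
For persistent trajectories, two-sensor likelihoods thus accumulate error arbitrarily faster than the best pairwise method.

\section{Conclusions}\label{sec:conc}
We have determined the Fisher information available to a network that processes groups of sensors separately and combines the results through short messages. It is attained by a separable statistic, so that neither interaction nor more elaborate local processing improves on the best separable method. In the offset model, pairwise methods lose information unless everything is Gaussian. In orientation calibration, the loss grows without bound on chains and grids. For identical complete sensors, expanders of fixed degree make it as small as desired.

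The results concern stationary models and are stated in terms of Fisher information at a given parameter value. For general models on graphs with triangles, we have proved the converse only up to $o(\sqrt t)$ bits. Extending it to $o(t)$ bits would follow from a linear lower bound for the three-party sign problem of Appendix~\ref{app:hidden}, which we leave open.

\appendix
\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}
The conditional Hoeffding components $f_U=C_U\prod_{i\notin U}E_if$, $U\subseteq\cV$, are orthogonal and sum to $f$. Also, $\E_Q[f\mid X,Z^A]=\sum_{U\subseteq A}f_U$. Hence $\cD_Q$ consists of the functions whose covered components vanish.

Let $f$ be orthogonal to $\cN_Q+\cD_Q$. Then $f$ is a function of $Z$ alone, and its uncovered components vanish. For almost every $x$, it follows that
\[
f(z)=\sum_{U\text{ covered}}f_U(x,z^U)
\]
for almost every $z$ under the conditional law given $x$. Fix one such $x$. By positivity of the densities, the identity holds $Q$-almost everywhere, so $f$ is separable.

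Conversely, let $f\in L^2(Q)$ be separable, and let $U$ be uncovered. Take a copy $\tilde Z$ of $Z$ that is conditionally independent given $X$. Every $F_A$ ignores some coordinate in $U$, so
\[
\sum_{U'\subseteq U}(-1)^{|U'|}f\big(\tilde Z^{U'},Z^{\cV\setminus U'}\big)=0 .
\]
Averaging over $\tilde Z$ gives $C_Uf=0$. Thus $f$ is the sum of its covered components, and it is orthogonal to both $\cN_Q$ and $\cD_Q$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}
\emph{Step 1: a problem about signs.} Fix $u\ge2$, and let $(\tau_{ik})$ be a $u\times n$ array of independent uniform signs. Consider $B$-bit protocols in which each writer lacks access to at least one row. Put $b_k=\prod_i\tau_{ik}$ and $G=n^{-1/2}\sum_kb_k$. We claim that, uniformly over such protocols,
\begin{equation}\label{eq:signs}
\|\E[G\mid\Pi]\|\to0\quad\text{if }B=o(\sqrt n),\text{ or if }u=2\text{ and }B=o(n).
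\end{equation}
We may fix the seed. Since $\E G^4\le3$, convergence in $L^1$ suffices. So we must show that $\E[\varphi G]\to0$, where $\varphi\in\{\pm1\}$ is the sign of $\E[G\mid\Pi]$.

For $u=2$ we use the level-one theorem of \cite{GSTW}. It states that the $[-1,1]$-valued output $\varphi$ of any two-party $B$-bit protocol on uniform inputs satisfies $\sum_k|\E[\varphi\,\tau_{1k}\tau_{2k}]|\le C\sqrt B$, with $C$ absolute. Hence $\E[\varphi G]\le C\sqrt{B/n}$.

For general $u$, let $F(\epsilon)=\E[\varphi\prod_k(1+\epsilon b_k)]$ for $|\epsilon|\le1$, and note that $|F|\le1$. If $n\epsilon^2\le1$, the terms of degree at least two in the product have squared norm $(1+\epsilon^2)^n-1-n\epsilon^2\le n^2\epsilon^4$. For such $\epsilon>0$,
\begin{equation}\label{eq:taylor}
\E[\varphi G]\le\frac{|F(\epsilon)-F(0)|}{\epsilon\sqrt n}+\epsilon\sqrt n .
\end{equation}
Fix $\eta\in(0,1)$, and take $\epsilon=2^u/m$ with $m$ even and $\epsilon\sqrt n\to\eta$. Then $B=o(m)$. Since $\eta$ is arbitrary, it is enough to prove that $F(2^u/m)-F(0)\to0$.

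Let $y$ be a uniform $u\times m$ sign array, and let $\Sigma=\sum_{l=1}^m\prod_iy_{il}$. Using shared randomness, draw $n$ columns of $y$ with replacement. Multiply each of them entrywise by an independent sign vector that is uniform subject to having product one. Given $y$, the resulting array has density $\prod_k(1+b_k\Sigma/m)$. Its $i$th row depends on $y$ only through the $i$th row of $y$. Thus $F(\Sigma/m)$ is an average of outputs of $B$-bit protocols on $y$.

Each such output is a signed sum of at most $2^B$ indicators $\chi=\prod_i\chi_i$, where $\chi_i$ does not depend on row $i$. Applying Cauchy--Schwarz once for each row \cite{BNS}, with $y'$ an independent copy of $y$, gives
\[
\big|\E[\chi e^{\ii\beta\Sigma}]\big|^{2^u}\le\E\exp\Big(\ii\beta\sum_l\prod_i(y_{il}-y'_{il})\Big)=\big(1-2^{-u}(1-\cos(2^u\beta))\big)^m .
\]
For $j\in\mathbb Z$, put $c_j=\Pr(\Sigma=2^uj)F(2^uj/m)$, with $c_j=0$ when $2^u|j|>m$. The transform $\hat c(\alpha)=\sum_jc_je^{\ii\alpha j}$ is the average of $\E[F(\Sigma/m)e^{\ii\beta\Sigma}]$ over $\beta=(\alpha+2\pi l)/2^u$, $0\le l<2^u$. Hence
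\[
|\hat c(\alpha)|\le2^B\big(1-2^{-u}(1-\cos\alpha)\big)^{m/2^u}.
\]
For fixed $\alpha_0\in(0,1)$, this is exponentially small in $m$ on $\alpha_0\le|\alpha|\le\pi$.

Choose a Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Convolving $c$ with the sequence $\alpha_0\kappa(\alpha_0j)$ changes each entry by an exponentially small amount. The first differences of that sequence have $\ell^1$ norm at most $C\alpha_0$. Since $|c_j|\le\Pr(\Sigma=0)\asymp m^{-1/2}$, we obtain
\[
|c_1-c_0|\le(C\alpha_0+o(1))\Pr(\Sigma=0).
\]
Finally, $\Pr(\Sigma=2^u)/\Pr(\Sigma=0)\to1$. Letting $\alpha_0\downarrow0$ gives $F(2^u/m)-F(0)\to0$, and \eqref{eq:taylor} yields \eqref{eq:signs}.

\emph{Step 2: reduction to signs.} Let $d$ depend on a window of $q$ time steps. Approximate $d$ in $L^2$ by sums of bounded product functions on that window, and apply $C_U$. By \eqref{eq:mix}, it suffices to treat
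\[
d=b\big(X,Z^{\cV\setminus U}\big)\prod_{i\in U}\big(\phi_i(Z^i)-E_i\phi_i\big)
\]
with $b$ and the $\phi_i$ bounded. Split $S_td$ into $q$ sums over disjoint windows. Consider one of them, which has $n\sim t/q$ terms.

For each of its windows $k$ and each $i\in U$, generate the data of sensor $i$ as follows. Draw two conditionally independent versions $Z^{i,+}$ and $Z^{i,-}$, and select one of them with an independent uniform sign $\tau_{ik}$. The quantity $\tau_{ik}(\phi_i(Z^{i,+})-\phi_i(Z^{i,-}))$ is the value of $\phi_i$ on the selected version minus its value on the other. Therefore
\[
d^{(k)}=\E\Big[\lambda_k\prod_{i\in U}\tau_{ik}\ \Big|\ X,Z\Big],\qquad \lambda_k=b^{(k)}\prod_{i\in U}\big(\phi_i(Z^{i,+})-\phi_i(Z^{i,-})\big).
\]
We may thus replace $d^{(k)}$ by $\lambda_k\prod_i\tau_{ik}$ inside $\E[\,\cdot\mid\Pi]$.

Now condition also on everything except the signs, which can only increase the $L^2$ norm. The $\lambda_k$ become bounded constants. Since $U$ is uncovered, every processor lacks one row of signs. The norm is convex in $(\lambda_k)$, so up to a constant factor we may take $\lambda_k=\pm1$. Absorbing these values into the first row, we are in the situation of \eqref{eq:signs} with $u=|U|$. \hfill$\blacksquare$

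\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The term $s_0$ contributes $o(t)$ to $J(\Pi)$ and is omitted.

\emph{Part (a).} Let $\nu\in\cN$ and $d\in\cD$. Clearly $\E[S_t\nu\mid\Pi]=0$. The function $d$ is a sum of conditional Hoeffding components $d_{U'}$ with $U'$ uncovered, and $d_{U'}=C_Ud_{U'}$ for all $U\subseteq U'$. Take $U=U'$ in general, and take $U$ to be an uncovered pair when $\cA$ is pair-determined. Lemma~\ref{lem:hidden} then gives
\[
\|\E[S_t(h^Ts)\mid\Pi]\|\le\|S_t(h^Ts-\nu-d)\|+o(\sqrt t).
\]
The claim follows from \eqref{eq:mix} and \eqref{eq:def}.

\emph{Part (b), approximation.} Let $f\in(\cN+\cD)^\perp$ and $\delta\in(0,1)$. We first find a local $f'$ with $\|f-f'\|_*\le\delta$ and, for all large $t$, a separable function $F$ of $Z_{1:t}$ such that
\begin{equation}\label{eq:approx}
\Pr\big(|S_tf'-F|>\delta\sqrt t\big)\le\delta .
\end{equation}
Choose $K$ as in A2 with $\mu(K)\ge1-\delta/4$. Let $Q$ be the law of the block $(X,Z)_{1:t}$ restricted to the event $\{X_1,X_t\in K\}$. Define the weight
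\[
W=\frac{\mathbf 1\{X_0,X_1,X_t,X_{t+1}\in K\}}{\mu(K)^2\,a(X_0,X_1)\,a(X_t,X_{t+1})},
\]
which is bounded uniformly in $t$. After multiplication by $W$, the law of the process is the product of a probability law for the past, the measure $Q$ for the block, and a probability law for the future. This factorisation gives $W\cN_Q\subseteq\cN$. Since $W$ is a function of $X$, we also have $W\cD_Q\subseteq\cD$. If $\int r\,dQ=0$, then $Wr$ is local and
\begin{equation}\label{eq:lift}
\|Wr\|\le C_K\|r\|_Q,\qquad\|Wr\|_*\le C_K\sqrt t\,\|r\|_Q .
\end{equation}

Take a local $f'$, with window length $q$, such that $\|f-f'\|_*\le\epsilon$. Let $H$ be the sum of the shifts of $f'$ whose windows lie inside the block. Let $F$ be the projection of $H$ in $L^2(Q)$ onto the separable statistics, and put $r=H-F$. By Lemma~\ref{lem:static}, $r$ lies in the closure of $\cN_Q+\cD_Q$. Hence \eqref{eq:lift} gives $\langle f,Wr\rangle_*=0$.

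Now expand $\langle f',Wr\rangle_*$ over the shifts of $f'$. Windows outside the block contribute zero, by the factorisation and $\int r\,dQ=0$. Windows inside it contribute $\langle H,r\rangle_Q=\|r\|_Q^2$ in total. At most $2q$ windows remain. Therefore
\[
\|r\|_Q^2\le|\langle f'-f,Wr\rangle_*|+2q\|f'\|\|Wr\|,
\]
and so $\|r\|_Q\le C_K(\epsilon\sqrt t+2q\|f'\|)$. The event excluded from $Q$ has probability at most $\delta/2$, and $\|S_tf'-H\|=O(1)$. Chebyshev's inequality gives \eqref{eq:approx} if $\epsilon\le\delta$ is small enough in terms of $K$ and $\delta$.

\emph{Part (b), protocol.} Write $F=\sum_AF_A$. Processor $A$ writes $\lfloor F_A\rfloor$ modulo $t$, so no bound on the individual terms is needed. Let $\hat F$ be the representative of the sum of these messages in $(-t/2,t/2]$. If $|F|<t/2-|\cA|$, then $|\hat F-F|\le|\cA|$. Since $\|S_tf'\|=O(\sqrt t)$, \eqref{eq:approx} holds for $\hat F$ and large $t$, with $2\delta$ in place of $\delta$.

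We next pass from probability to mean square. Fix $\eta>0$ and a bounded local $f^\circ$ with $\|f-f^\circ\|_*\le\eta$. Put $G=S_tf^\circ/\sqrt t$. By A3, the mean of a product of four shifts of $f^\circ$, at times $k_1\le\dots\le k_4$, decays geometrically in $\max(k_2-k_1,k_4-k_3)$. Thus $\E G^4=O(1)$. Choose $\Lambda$ such that clipping $G$ to $[-\Lambda,\Lambda]$ changes it by at most $\eta$ in $L^2$ for all $t$. Let $\hat G$ be $\hat F/\sqrt t$ clipped to the same interval. Then
\[
\limsup_{t\to\infty}\|G-\hat G\|\le\eta+(\eta+\delta)+2\delta+2\Lambda\sqrt{2\delta}\le3\eta
\]
for sufficiently small $\delta$.

Apply this construction to the projection $f$ of each component of $s$. We obtain a $\Pi$-measurable vector $\hat G$. With $\Gamma=\E[S_ts\mid\Pi]/\sqrt t$, both $\E[\hat G\hat G^T]$ and $\E[\Gamma\hat G^T]$ are within $O(\eta)+o(1)$ of $I_\cA$. Expanding $\E[(\Gamma-\hat G)(\Gamma-\hat G)^T]\succeq0$ gives
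\[
J(\Pi)/t\succeq I_\cA-O(\eta)-o(1).
\]
Letting $\eta$ decrease sufficiently slowly with $t$, and using part (a), completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
In the Gaussian case the score is linear, so (iii) implies (ii) by Corollary~\ref{cor:iid}. It remains to derive (iii) from (i). Take $\theta=0$, and let
\[
p(z)=\int\pi(x)\prod_if_i(z_i-x)\,dx,\qquad\phi_i=-f_i'/f_i .
\]

\emph{Growth bounds.} Since $\phi_i'$ is bounded, $f_i(v+y)\ge f_i(v)e^{-\phi_i(v)y-Cy^2/2}$. Integration over $y$ shows that $f_ie^{\phi_i^2/(2C)}$ is bounded, and hence so are $f_i$ and $f_i'$. Thus $p$ is bounded and $C^1$. The same inequality, with $x$ restricted to $[-1,1]$, bounds $p$ from below and gives $|\log p(z)|\le C'(1+|z|^2)$. Moreover, $p(z)e^{C|z|^2/2}$ is a mixture of log-convex functions, so it is log-convex. A convex function of quadratic growth has a gradient of linear growth. Therefore $|\nabla\log p(z)|\le C''(1+|z|)$.

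\emph{The log-density is pairwise.} By Corollary~\ref{cor:iid}, each $\partial_l\log p$ is almost everywhere a sum of functions of two coordinates. Its mixed differences in three distinct coordinates vanish, and by continuity they vanish everywhere. The mixed difference of $\log p$ in three distinct coordinates, with increments $y_1,y_2,y_3$, is therefore independent of the base point. It is then continuous and additive in each increment, so it equals $cy_1y_2y_3$. Quadratic growth forces $c=0$. By inclusion--exclusion about the origin, $\log p$ is a linear combination of its restrictions to coordinate subspaces of dimension at most two.

Consequently, for each fixed $z_1$,
\begin{equation}\label{eq:add}
\partial_1p(z)=p(z)\sum_{l=2}^N\kappa_l(z_l),
\end{equation}
where the $\kappa_l$ are continuous and grow at most linearly.

\emph{A functional equation.} Put $w(x)=\pi(x)f_1(z_1-x)$, and let $V_l$ have density $f_l$. Define
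\[
b_l(x,\xi)=\frac{\E[\kappa_l(x+V_l)e^{\ii\xi V_l}]}{\E[e^{\ii\xi V_l}]},\qquad \hat b_l(\zeta,\xi)=\int w(x)e^{\ii\zeta x}b_l(x,\xi)\,dx .
\]
Take the Fourier transform of \eqref{eq:add} in $z_2,\dots,z_N$, and divide by the characteristic functions of the noises. Whenever $\xi_2+\dots+\xi_N=\zeta$, we get
\[
\sum_{l=2}^N\hat b_l(\zeta,\xi_l)=\int\pi(x)f_1'(z_1-x)e^{\ii\zeta x}\,dx .
\]
For fixed $\zeta$, the right side is constant. The left side has at least three terms, because $N\ge4$. This is Pexider's equation, whose continuous solutions $\hat b_l(\zeta,\cdot)$ are affine with a common slope.

Fourier uniqueness in $\zeta$, positivity of $w$ and continuity in $x$ now give $b_l(x,\xi)=\alpha_l(x)+\ii\xi\beta(x)$, with $\beta$ independent of $l$. Inverting the transform in $\xi$ yields
\[
\kappa_l(x+v)=\alpha_l(x)+\beta(x)\phi_l(v),\qquad\text{and so}\qquad\kappa_l'(x+v)=\beta(x)\phi_l'(v).
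\]

Suppose that $\beta\equiv0$ for every $z_1$. Then \eqref{eq:add} would make $Z^1$ independent of the other measurements, which contradicts $\operatorname{Cov}(Z^1,Z^2)=\operatorname{Var}X>0$. So fix $z_1$ with $\beta\not\equiv0$. Also $\phi_l'\not\equiv0$, since $f_l$ is integrable. A nonzero continuous real function of $x+v$ that factorises in $x$ and $v$ is a multiple of a real exponential. Thus $\phi_l'$ is such a multiple, and since it is bounded, it is constant. Hence $f_2,\dots,f_N$ are Gaussian. Exchanging the roles of two sensors shows that $f_1$ is Gaussian too.

\emph{The state density.} Let $\sigma_l^2$ be the noise variances. Then $\log p(z)$ is a quadratic plus $\Lambda(\sum_lz_l/\sigma_l^2)$, where $\Lambda$ is the log-Laplace transform of $\pi(x)\exp(-\frac{x^2}2\sum_l\sigma_l^{-2})$. The third mixed differences of $\log p$ vanish, so $\Lambda$ is quadratic. Therefore $\pi$ is Gaussian. \hfill$\blacksquare$

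\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
The upper bounds follow from \eqref{eq:def}, because the $s_i$ are conditionally centred and conditionally independent over sensors and time.

For the lower bound we work with one scan. By completeness, the functions $\E[c(Z^2)\mid Y]$ with $c$ bounded are dense in $L^2(Y)$. Their products with bounded functions of $Z^1$ thus span a dense subspace of $L^2(Y,Z^1)$. Given $\delta>0$, there is consequently a bounded vector-valued kernel $\kappa$ with
\[
\big\|\E[\kappa(Z^1,Z^2)\mid Y,Z^1]-\sigma(Y,Z^1)\big\|\le\delta .
\]
It does not depend on $N$ or $\cG$. Write its conditional Hoeffding decomposition as
\[
\kappa=\kappa_0(Y)+\kappa_1(Y,Z^1)+\kappa_2(Y,Z^2)+\kappa_{12}(Y,Z^1,Z^2).
\]
Since $\sigma$ is conditionally centred, $\|\kappa_1-\sigma\|\le\delta$.

Let $h=(h_i)$ satisfy $\sum_ih_i=0$, and let $\bar h_j=D^{-1}\sum_{i\sim j}h_i$. Consider the separable statistic
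\[
T=\frac1D\sum_i\sum_{j\sim i}h_i^T\kappa(Z^i,Z^j)=\sum_ih_i^T\kappa_1(Y,Z^i)+\sum_j\bar h_j^T\kappa_2(Y,Z^j)+\frac1D\sum_i\sum_{j\sim i}h_i^T\kappa_{12}(Y,Z^i,Z^j).
\]
It is orthogonal to $\cN+\cD$. We have $|\bar h|\le\gamma|h|$, and the terms of the last sum that belong to different edges are orthogonal. For conditionally centred functions of one scan, $\|\cdot\|_*$ equals $\|\cdot\|$. Hence
\[
\|T-h^Ts\|_*\le\Big(\delta+\big(\gamma+\sqrt{2/D}\big)\|\kappa\|\Big)|h| .
\]
Every graph with an edge has an adjacency eigenvalue at most $-1$, so $D\ge1/\gamma$. We can therefore choose $\delta$, and then $\gamma$, so that the right side is at most $\sqrt\varepsilon\,\|h^Ts\|_*$.

Finally, let $y=(y_i)$ be arbitrary, and let $h$ be $y$ with its mean over the sensors removed. Since $\sum_ih_i=\sum_j\bar h_j=0$, we have $\langle y^Ts,T\rangle_*=\langle h^Ts,T\rangle_*$. It follows that
\[
y^TI_\cG y\ge2\langle y^Ts,T\rangle_*-\|T\|_*^2=\|h^Ts\|_*^2-\|T-h^Ts\|_*^2\ge(1-\varepsilon)\sum_ih_i^TI_0h_i .
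\]
This is the lower bound in the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lgss} and of \eqref{eq:pl}}\label{app:lgss}
Rotating the data of each sensor, we may take $\theta=0$. Then $s_i=2\operatorname{Im}(v^i_0\bar x_0)$. For a real trigonometric polynomial $w$, let $w*\xi$ be the process $\xi$ filtered with frequency response $w$. For $\xi$ and $\eta$ built from $x,v^1,\dots,v^N$ by such filters and sums, define
\[
[\xi,\eta]_w=2\operatorname{Im}\big((w*\xi)_0\,\bar\eta_0\big).
\]
These functions are centred, because all the cross-spectra are real. The filters are self-adjoint, and shifts of a function coincide in $\mathbb H$. Therefore, in $\mathbb H$,
\[
[\xi,\eta]_w=-[\eta,\xi]_w,\qquad[\xi,w'*\eta]_w=[\xi,\eta]_{ww'} .
\]
Brackets of different unordered pairs from $\{x,v^1,\dots,v^N\}$ are orthogonal. Independence and circular symmetry give
\begin{equation}\label{eq:norms}
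\|[v^i,x]_w\|_*^2=2\int w^2\Phi,\qquad\|[v^i,v^j]_w\|_*^2=2\int w^2\quad(i\ne j).
\end{equation}
By continuity, the brackets extend to all continuous real $w$.

Fix $h\in\mathbb R^N$, and put $y(\omega)=(\Id+\Phi(\omega)\Lap)^{-1}h$. With $\mathcal E$ the edge set of the graph, let
\[
f=\sum_{\{i,j\}\in\mathcal E}[z^i,z^j]_{\Phi(y_i-y_j)}=\sum_i[v^i,x]_{\Phi(\Lap y)_i}+\sum_{\{i,j\}\in\mathcal E}[v^i,v^j]_{\Phi(y_i-y_j)} .
\]
This is a limit of sums of local functions of covered pairs of sensors, so $f\perp\cN+\cD$. Using $h-\Phi\Lap y=y$ and antisymmetry, we find
\begin{equation}\label{eq:split}
h^Ts-f=\sum_i\Big([v^i,x]_{y_i}-\sum_j[v^i,v^j]_{\Phi y_i}\Big)+\sum_{\{i,j\}\notin\mathcal E}[v^i,v^j]_{\Phi(y_i-y_j)} .
\end{equation}

The spectrum is rational, say $\Phi=P_1/P_2$ with real trigonometric polynomials and $P_2>0$. The process $e=P_2*x-P_1*\sum_jv^j$ has zero cross-spectrum with every $z^i$, so it is independent of $Z$. By joint Gaussianity, the conditional mean of $[v^i,e]_w$ given $Z$ equals its mean, which is zero. Thus $[v^i,e]_w\in\cN$ for every real trigonometric polynomial $w$. The $i$th term of the first sum in \eqref{eq:split} equals $[v^i,e]_{y_i/P_2}$, so it lies in the closure of $\cN$.

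Each term of the second sum is a limit of local functions $d=C_{\{i,j\}}d$ with $\{i,j\}$ uncovered, and these belong to $\cD$. Hence $f$ is the projection of $h^Ts$. By \eqref{eq:norms},
\[
h^TI_\cA h=\langle h^Ts,f\rangle_*=2\int\Phi^2\,h^T\Lap y ,
\]
which is \eqref{eq:resolvent}. Only uncovered pairs occur in \eqref{eq:split}, so the proof of Theorem~\ref{thm:main}(a) applies with $B=o(t)$. For $M$ labelled objects, the same decomposition is summed over the objects.

For \eqref{eq:pl}, apply the decomposition to a single edge $\{a,b\}$. It shows that the two-sensor score for $\theta_a$ is represented in $\mathbb H$ by $[z^a,z^b]_w$, with $w=\Phi/(1+2\Phi)$. The information rate of that edge is $2\int w\Phi$, so the pairwise likelihood has sensitivity matrix $(2\int w\Phi)\Lap$ per time step. The sandwich variance of $\theta_i-\theta_j$ is therefore $(2\int w\Phi)^{-2}$ times the squared norm of
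\[
\sum_{\{a,b\}\in\mathcal E}\iota_{ab}[z^a,z^b]_w=[v^i,x]_w-[v^j,x]_w+\sum_{\{a,b\}\in\mathcal E}\iota_{ab}[v^a,v^b]_w ,
\]
where $\iota$ is the unit electrical current from $i$ to $j$. Since $\sum\iota_{ab}^2=R_{ij}$, this squared norm is $4\int w^2\Phi+2R_{ij}\int w^2$ by \eqref{eq:norms}. This proves \eqref{eq:pl}. \hfill$\blacksquare$

\end{document}
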